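# HSA: The Limits of Update Boosting in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), some learners reach the server more often than others, which pulls the model toward their data. REFL gives extra weight to stale updates that deviate from the fresh ones, without asking learners about their data. We determine how much any weighting of this kind can achieve. Suppose the server forms a convex combination of $n$ independent bounded updates in $\mathbb R^d$, and participation rates are unknown but differ by at most a fixed factor. Compared with averaging, the best rule reduces the worst-case effect of these rates on the expected aggregate by a factor $\Theta(\log n)$ when $d=1$, and by only $\Theta(\sqrt{\log n})$ when $d\ge\log n$. Our bounds match up to absolute constants for every dimension, skew and cap on the weights. We also quantify the price of boosting. In particular, with one local step, at least one fresh and at least two stale updates per round, REFL's rule can diverge on a convex problem with IID data.

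## 1 Introduction

An FL server trains on whichever updates reach it. Devices that are rarely online, or that drop out, contribute less than their share. When such devices also hold unusual data, the trained model depends on participation patterns that the server may be unable to measure.

A natural response is to *boost* updates that look different from the rest. FLeet [2] does this using information about learners' data. REFL, by Abdelmoniem, Sahu, Canini and Fahmy [1], computes the boost from the updates alone. Its rule performs well in experiments, but its convergence theorem concerns equal weights. This leaves open how much participation bias such a rule can remove, and whether convergence survives.

We study every rule that computes normalized weights from the updates. A rule's *sensitivity* is the largest change in its expected output when participation rates are perturbed by factors whose ratios are at most $e^\lambda$. Our contributions are:

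1. We prove that, for independent updates in the unit ball of $\mathbb R^d$, the least sensitivity of a rule giving no update more than $W$ times its equal share is of order
$$\Phi(\lambda,d,D)=\min\Big\{1,\ \frac{\lambda\sqrt d}{D},\ \frac{\lambda}{\sqrt D},\ \sqrt{\frac{\lambda}{D}}\Big\},\qquad D=1+\ln W .$$
Unrestricted rules have $W=n$. The lower bound is matched by a construction we call *harmonic subset aggregation* (HSA).
2. We extend the high-dimensional bound to whole training procedures that see $n$ strongly convex losses and return a Pareto-optimal model.
3. We determine the trade-off between sensitivity and noise amplification for $\lambda\le1$. We also show that every translation- and scale-invariant weighting that is less sensitive than averaging can diverge with IID data, as can REFL's.

## 2 Background

### 2.1 Aggregation under Skewed Participation

A *rule* maps updates $u_1,\dots,u_n\in\mathbb R^d$ to
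$$G(u)=\sum_i\hat w_i(u)\,u_i,$$
where the weights are measurable, nonnegative and sum to one. It has *cap* $W\in\{1,\dots,n\}$ if always $\hat w_i\le W/n$. Write $\bar G(Q)$ for the expected output when the updates are drawn independently from $Q$. Randomized rules are included, since averaging their weights preserves $\bar G$.

**Assumption 1 (Bounded updates).** Updates lie in the Euclidean unit ball $\mathbb B$. Other radii follow by scaling.

**Assumption 2 (Unknown participation).** The updates are independent draws from an unknown law $Q$. Metadata such as staleness is independent of the updates, and its law does not depend on $Q$.

**Assumption 3 (Bounded skew).** A change in participation replaces $Q$ by a law $Q'$ with $dQ'/dQ\propto e^{a}$, where the function $a$ takes values in an interval of length $\lambda>0$. We call $Q$ and $Q'$ *$\lambda$-close*.

Closeness is symmetric and implies $Q'\ge e^{-\lambda}Q$. The sensitivity of $G$ is
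$$S_\lambda(G)=\sup\big\{\|\bar G(Q)-\bar G(Q')\| : Q,Q'\text{ are $\lambda$-close laws on }\mathbb B\big\}.$$
It is nondecreasing in $\lambda$. Splitting $a$ into $k$ equal parts gives
$$S_{k\lambda}(G)\le kS_\lambda(G).\tag{1}$$

### 2.2 Existing Weighting Rules

**Averaging.** Between $\lambda$-close laws, the odds of an event change by at most a factor $e^\lambda$, so its probability changes by at most $\tanh(\lambda/4)$. Averaging therefore has sensitivity $2\tanh(\lambda/4)$, attained on two antipodal points. The *gain* of a rule is $\Gamma=2\tanh(\lambda/4)/S_\lambda(G)$.

**REFL.** The $n_F$ fresh updates, whose mean is $\hat u_F$, receive weight one. An update $u_s$ with staleness $\tau_s$ receives
$$w_s=\frac{1-\beta}{\tau_s+1}+\beta(1-e^{-r_s}),\qquad r_s=\frac{\|u_s-\hat u_F\|^2}{\max_{s'}\|u_{s'}-\hat u_F\|^2},\tag{2}$$
where $\beta\in[0,1]$ and the maximum is over stale updates. The weights are then normalized. This is the rule of [1] with common factors cancelled. If the denominator vanishes, the output is $\hat u_F$ under any convention. Since $w_s\le1$, the rule has cap $\lceil n/n_F\rceil$.

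## 3 The Case for Studying Sensitivity

### 3.1 Accuracy vs. Sensitivity

Fix a unit vector $e_1$. Let $P_z$ be the law on $\{e_1,-e_1\}$ with log-odds $z$. Its mean is $\tanh(z/2)e_1$ and its standard deviation is $1/\cosh(z/2)$.

Boosting cannot recover the population mean. If the server observes $P_0$, the population could be $P_\lambda$ or $P_{-\lambda}$, so every rule errs by at least $\tanh(\lambda/2)$ on one of them. Averaging is already within a factor two of this.

What boosting can offer is an aggregate that depends less on how often each kind of data appears. Sensitivity measures this. For *any* target determined by the population alone, the worst-case bias of $G$ is at least $S_\lambda(G)/2$. If the target is the expected output of $G$ under even participation, the bias is at most $S_\lambda(G)$.

### 3.2 Two Groups of Learners

Under $P_{-z}$, a rule with cap $W$ puts expected weight at most $W/(1+e^z)$ on $e_1$. The mirror statement holds for $P_z$. Taking $z=k\lambda/2$ and using (1),
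$$kS_\lambda(G)\ge2-\frac{4W}{1+e^{k\lambda/2}}\qquad(k=1,2,\dots).$$
For fixed $\lambda$, the gain is thus $O(1+\log W)$. With $n=100$ and $\lambda=1$, the choice $k=15$ shows that no rule gains more than $4.2$.

**Opportunity.** This argument leaves room for a gain that grows with the cohort. However, it uses only one direction, whereas a rule must resist skew in all directions at once.

## 4 HSA Design

HSA has two components: a random subset of the cohort, and a center for that subset.

**Harmonic subsets.** Let $H=\sum_{k=1}^W1/k$, so that $H\ge D/2$. Draw $N\in\{1,\dots,W\}$ with $\Pr[N=k]=1/(kH)$, and let $A$ consist of $N$ uniformly chosen members of the cohort. Write $A_Q$ for this set when the cohort is drawn from $Q$. The idea is that making a group rarer resembles shrinking $N$, which barely changes the law of $\ln N$.

**Centers.** We use two classical centers. The *Steiner point* is
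$$s(A)=\mathbb E_g\Big[\arg\max_{x\in A}\langle g,x\rangle\Big],$$
where $g$ is a standard Gaussian vector. The *minimax center* $x(A)$ is the center of the smallest ball containing $A$. Both lie in the convex hull of $A$ and ignore duplicates.

HSA outputs the chosen center, averaged over $A$. Each update belongs to $A$ with probability at most $W/n$, so both versions have cap $W$.

## 5 Sensitivity Analysis

### 5.1 Main Result

**Theorem 1.** *Let Assumptions 1–3 hold. There is an absolute constant $c>0$ such that, for all $d\ge1$, $1\le W\le n$ and $\lambda>0$,*
$$c\,\Phi(\lambda,d,D)\ \le\ \inf_{G\text{ with cap }W}S_\lambda(G)\ \le\ 13\,\Phi(\lambda,d,D),\qquad D=1+\ln W.$$

**Overview of analysis.** For the upper bound, we couple the harmonic subsets of two close laws so that one usually contains the other. For the lower bound, we move a narrow Gaussian around the ball, which forces the aggregate to follow it. Moving a Gaussian is a reweighting, but by very large factors. Kashin's theorem expresses these moves through a few bounded reweightings, and the divergence theorem shows that one of them has a large effect.

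### 5.2 Upper Bound

Throughout this subsection, $Q$ and $Q'$ are $\lambda$-close and $\delta=\lambda/H\le2\lambda/D$.

**Lemma 1 (Nesting).** *There is a coupling in which $\Pr[A_Q\not\subseteq A_{Q'}]\le\delta$.*

*Proof.* Put $\rho=e^{-\lambda}$ and write $Q'=\rho Q+(1-\rho)Q''$. Generate $A_{Q'}$ from this mixture and mark the $J$ draws that come from $Q$. Given $J$, the marked draws are independent with law $Q$. For $1\le j\le W$,
$$\Pr[J=j]=\frac1H\sum_{k=j}^W\frac1k\binom kj\rho^j(1-\rho)^{k-j}
=\frac1{jH}\sum_{k=j}^W\binom{k-1}{j-1}\rho^j(1-\rho)^{k-j}\le\frac1{jH},$$
because the last sum consists of negative binomial probabilities. Also,
$$\Pr[J=0]=\frac1H\sum_{k=1}^W\frac{(1-\rho)^k}{k}\le\frac\lambda H .$$

If $J\ge1$, let $A_Q$ be the marked draws. If $J=0$, choose size $j$ with probability $\big(1/(jH)-\Pr[J=j]\big)/\Pr[J=0]$ and draw $j$ new points from $Q$. Then $A_Q$ has the required law. ∎

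By symmetry, there is also a coupling with the inclusion reversed.

**Lemma 2.** *HSA with the Steiner point has sensitivity at most $13\lambda\sqrt{\min\{d,D\}}/D$.*

*Proof.* Let $h_A(g)=\max_{x\in A}\langle g,x\rangle$, and let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. Integration by parts and Bessel's inequality give, for any $\psi\in L^2$,
$$s(A)=\mathbb E_g[g\,h_A(g)],\qquad \|\mathbb E_g[g\,\psi(g)]\|\le\|\psi\|_2 .\tag{3}$$
It therefore suffices to bound $\|\psi\|_2$ for $\psi=\mathbb E h_{A_Q}-\mathbb E h_{A_{Q'}}$.

For $T\subset\mathbb B$ with $|T|\le2W$, put $M_T(g)=\max_{x\in T}|\langle g,x\rangle|$. Then $\|M_T\|_2^2\le d$. Jensen's inequality also gives
$$\exp\big(\|M_T\|_2^2/4\big)\le\sum_{x\in T}\mathbb E e^{\langle g,x\rangle^2/4}\le2\sqrt2\,W .$$
Hence $\|M_T\|_2^2\le5\min\{d,D\}$.

Under the coupling of Lemma 1, for every $g$,
$$\psi(g)\le\mathbb E\big[\mathbf 1\{A_Q\not\subseteq A_{Q'}\}\cdot2M_{A_Q\cup A_{Q'}}(g)\big].$$
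Minkowski's inequality yields $\|\psi_+\|_2\le2\delta\sqrt{5\min\{d,D\}}$. The reversed coupling gives the same bound for $\psi_-$. Thus $\|\psi\|_2\le2\sqrt{10}\,\delta\sqrt{\min\{d,D\}}$, and $4\sqrt{10}<13$. ∎

We treat the minimax center in a form that also applies to training. Give each learner $z$ a nonnegative, 1-strongly convex loss $\ell_z$. Suppose some point $x^\circ$ satisfies $\ell_z(x^\circ)\le1/2$ for all $z$. Let $x(A)$ minimize $\max_{z\in A}\ell_z$, and let $v(A)\in[0,1/2]$ be the minimum value. The losses $\ell_z(x)=\frac12\|x-z\|^2$, $z\in\mathbb B$, recover the minimax center.

**Lemma 3.** $\|\mathbb E\,x(A_Q)-\mathbb E\,x(A_{Q'})\|\le\sqrt{12\lambda/D}$.

*Proof.* Strong convexity gives, for every $y$,
$$\max_{z\in A}\ell_z(y)\ge v(A)+\tfrac12\|y-x(A)\|^2 .$$
Taking $y=x^\circ$ shows that $\|x(A)-x^\circ\|\le1$. If $A\subseteq A'$, taking $y=x(A')$ shows that $\|x(A)-x(A')\|^2\le2(v(A')-v(A))$. Hence, for all $A$ and $A'$,
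$$\|x(A)-x(A')\|^2\le2\big(v(A')-v(A)\big)+5\cdot\mathbf 1\{A\not\subseteq A'\}.$$
The reversed coupling gives $\mathbb Ev(A_{Q'})-\mathbb Ev(A_Q)\le\delta/2$. Under the forward coupling, the expected squared distance is therefore at most $6\delta$. Jensen's inequality completes the proof. ∎

Lemmas 2 and 3, together with the trivial bound $S_\lambda\le2$, prove the upper bound in Theorem 1.

### 5.3 Lower Bound

Call $G$ *$\varepsilon$-anchored* if $\|\bar G(Q)-\mu\|\le1/4$ whenever $\|\mu\|\le1/2$ and $Q$ is a law on $\mathbb B$ with $Q(\|x-\mu\|>1/8)\le\varepsilon$. For such $Q$, a rule with cap $W$ satisfies
$$\|\bar G(Q)-\mu\|\le\tfrac18+2W\varepsilon.$$
It is therefore $1/(16W)$-anchored.

We use the following published result.

**Kashin's theorem ([5]; see also [6]).** *There is an absolute constant $C_K$ such that, for every $m\ge1$, there are vectors $v_1,\dots,v_{2m}\in\mathbb R^m$ of norm at most $C_K/\sqrt m$ with the following property. Every $x$ in the unit ball can be written as $x=\sum_j\varphi_j(x)v_j$ with all $|\varphi_j(x)|\le1$.*

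Choosing the admissible coefficient vector of least Euclidean norm makes $\varphi$ Borel measurable.

**Lemma 4.** *Let $D\ge1$ and let $G$ be $e^{-D}$-anchored. For every integer $1\le m\le d$,*
$$S_\lambda(G)\ge\frac{\lambda\sqrt m}{2048\,C_K\,(D+2m\lambda+2m)}.$$

*Proof.* Restrict the updates to an $m$-dimensional subspace, which then contains the output as well. Put $b=256(D+2m\lambda+2m)$. For $\theta\in\mathbb R^{2m}$, let $Q_\theta$ be the law on the unit ball of this subspace with density proportional to
$$\exp\big(\langle\theta,\varphi(x)\rangle-b\|x\|^2/2\big).$$
The map $F(\theta)=\bar G(Q_\theta)$ is smooth, because $G$ and $\varphi$ are bounded there. Let $V$ be the matrix with columns $v_j$, let $\omega$ be uniform on $[0,\lambda/2]^{2m}$, and define
$$\Psi(\mu)=\mathbb E_\omega F(bV^{\top}\mu+\omega).$$

*Step 1: $\Psi$ is close to the identity.* Let $\|\mu\|\le1/2$ and $\theta=bV^\top\mu+\omega$. Since $V\varphi(x)=x$, the density of $Q_\theta$ is proportional to
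$$\exp\big(\langle\omega,\varphi(x)\rangle-b\|x-\mu\|^2/2\big),$$
and $|\langle\omega,\varphi(x)\rangle|\le m\lambda$. For a standard Gaussian $g\in\mathbb R^m$, Markov's inequality applied to $e^{\|g\|^2/4}$ gives
$$q:=\Pr\big[\|g\|^2>b/64\big]\le2^{m/2}e^{-b/256}\le\tfrac12e^{-D-2m\lambda}.$$
The ball of radius $1/8$ around $\mu$ lies inside the unit ball. Hence
$$Q_\theta(\|x-\mu\|>1/8)\le e^{2m\lambda}\frac q{1-q}\le e^{-D}.$$
Anchoring now gives $\|\Psi(\mu)-\mu\|\le1/4$.

*Step 2: the divergence is large on average.* On the sphere of radius $1/2$, the outward normal component of $\Psi$ is at least $1/4$. The area of this sphere is $2m$ times the volume it encloses. By the divergence theorem, the average of $\operatorname{div}\Psi$ over the enclosed ball is at least $m/2$.

*Step 3: sensitivity bounds the divergence.* The chain rule gives
$$\operatorname{div}\Psi(\mu)=b\sum_{j=1}^{2m}\big\langle v_j,\ \mathbb E_\omega\,\partial_jF(bV^\top\mu+\omega)\big\rangle .$$
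Fix all coordinates of $\omega$ except $\omega_j$. The average of $\partial_jF$ over $\omega_j$ is $2/\lambda$ times the difference between the values of $F$ at $\omega_j=\lambda/2$ and $\omega_j=0$. The two corresponding laws differ by the tilt $a=\lambda\varphi_j/2$, so they are $\lambda$-close. Thus $\|\mathbb E_\omega\partial_jF\|\le2S_\lambda(G)/\lambda$, and
$$\operatorname{div}\Psi\le\frac{4C_K\,b\sqrt m}{\lambda}\,S_\lambda(G).$$
Comparing with Step 2 gives $S_\lambda(G)\ge\lambda\sqrt m/(8C_Kb)$. ∎

**Lemma 5.** *If $D\ge1$ and $G$ is $e^{-D}$-anchored, then $S_\lambda(G)\ge c'\,\Phi(\lambda,d,D)$ for an absolute $c'>0$.*

*Proof.* Let $c_0=1/(2048C_K)$. There are three cases.

- If $\lambda\ge D$, Lemma 4 with $m=1$ gives $S_\lambda\ge c_0/5$.
- If $1\le\lambda<D$, take $m=\min\{d,\lfloor D/\lambda\rfloor\}$. Then
$$S_\lambda\ge\frac{c_0\lambda\sqrt m}{5D}\ge\frac{c_0}{5\sqrt2}\min\Big\{\frac{\lambda\sqrt d}{D},\sqrt{\frac\lambda D}\Big\}.$$
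- If $\lambda<1$, then (1) gives $S_\lambda\ge S_1/\lceil1/\lambda\rceil\ge\lambda S_1/2$. Apply the previous cases to $S_1$, and use $\lambda\Phi(1,d,D)\ge\Phi(\lambda,d,D)$. ∎

For $D=1+\ln W$ we have $1/(16W)\ge e^{-3D}$ and $\Phi(\lambda,d,3D)\ge\Phi(\lambda,d,D)/3$. Lemma 5 thus completes the proof of Theorem 1.

**Significance of results.** For fixed $\lambda$, the best gain is of order $D/\sqrt{\min\{d,D\}}$. The scalar gain of $\log W$ falls to $\sqrt{\log W}$ once the model has $\log W$ parameters. A large gain $\Gamma$ in dimension $d\ge\Gamma^2$ requires both a cohort and a boost of size $\exp(\Omega(\Gamma^2))$. When a fixed fraction of updates is fresh, REFL has a constant cap, so its gain stays bounded however large the cohort is.

### 5.4 Whole Training Runs

Server memory and additional rounds do not remove the limit. A *procedure* draws $n$ learners independently from $Q$, receives their entire loss functions, and returns a possibly random model. The losses satisfy the conditions stated before Lemma 3. To exclude constant answers, we require the model to be Pareto optimal for the $n$ learners. Sensitivity now refers to the expected model, maximized over loss families and $\lambda$-close laws of learners.

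**Theorem 2.** *For $\lambda\ge1$ and $d\ge1+\ln n$, the least sensitivity of such a procedure is, up to absolute constants,*
$$\min\Big\{1,\sqrt{\lambda/(1+\ln n)}\Big\}.$$

*Proof.* For the lower bound, take $\ell_z(x)=\frac12\|x-z\|^2$ with $z\in\mathbb B$. If a model lies outside the convex hull of the sampled points, projecting it onto the hull improves every loss. A procedure is therefore a rule with cap $n$, and Theorem 1 applies.

For the upper bound, return $x(A)$ for a harmonic subset with $W=n$. Every other point is strictly worse for some member of $A$, so $x(A)$ is Pareto optimal. Lemma 3 and $\|x(A)-x^\circ\|\le1$ give the bound. ∎

## 6 The Price of Boosting

An unusual update may come from unusual data or from noise. We now measure what it costs to boost both.

### 6.1 Noise Amplification

Let $B(G)$ be the least number such that
$$\|\bar G(\operatorname{law}(z+\xi))-\bar G(\operatorname{law}(z))\|\le B(G)\,\sigma$$
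for all random $z\in\mathbb B$ and $\xi$ with $\mathbb E[\xi\mid z]=0$ and $\mathbb E[\|\xi\|^2\mid z]\le\sigma^2$. Define $B_0(G)$ in the same way with $z$ constant, which is the case of IID data. Averaging has $B=B_0=0$.

**Theorem 3.** *Let $0<\lambda\le1$.*

*(a) For $B\ge1$, the least sensitivity among rules with $B(G)\le B$ is, up to absolute constants, $\lambda\sqrt{\min\{d,D\}}/D$, where $D=1+\ln\min\{n,B^2\}$.*

*(b) Every rule with gain $\Gamma\ge1$ has $B_0(G)\ge(e^{\Gamma/2-1/4}-3)/4$.*

*Proof.* (a) We first show that $G$ is $(32B)^{-2}$-anchored. Let $Q$ put mass $\varepsilon\le(32B)^{-2}$ outside the ball of radius $1/8$ around $\mu$. The case $\varepsilon=0$ is immediate, so write $Q=(1-\varepsilon)Q_{\rm in}+\varepsilon Q_{\rm out}$.

Draw $x\sim Q_{\rm in}$. Let $y=x$ with probability $1-\varepsilon$, and otherwise draw $y$ independently from $Q_{\rm out}$. Put $z=\mathbb E[y\mid x]$ and $\xi=y-z$. Then $z+\xi$ has law $Q$, and
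$$\mathbb E[\xi\mid z]=0,\qquad\mathbb E[\|\xi\|^2\mid z]\le4\varepsilon,\qquad\|z-\mu\|\le\tfrac18+2\varepsilon .$$
Therefore $\|\bar G(Q)-\mu\|\le\frac18+2\varepsilon+2B\sqrt\varepsilon\le\frac14$. Every rule is also $1/(16n)$-anchored, so $G$ is $e^{-7D}$-anchored. Lemma 5 gives the lower bound.

For the upper bound, use HSA with the Steiner point and $W=\lfloor\min\{n,B^2\}\rfloor$. Moving the points of $A$ by vectors $\xi_i$ changes $h_A(g)$ by at most $\max_i|\langle g,\xi_i\rangle|$. By (3), it moves $s(A)$ by at most $(\sum_i\|\xi_i\|^2)^{1/2}$. Hence $B(G)\le\sqrt W\le B$. Lemma 2 applies, with $1+\ln W\ge D/2$.

(b) Compare $P_{k\lambda/2}$ with $P_{-k\lambda/2}$, and put $t=k\lambda/4$. By (1),
$$kS_\lambda(G)\ge2\tanh t-\frac{2B_0(G)}{\cosh t}.$$
We have $S_\lambda(G)\le\lambda/(2\Gamma)$. Taking $k=\lfloor2\Gamma/\lambda\rfloor$ gives $kS_\lambda(G)\le1$ and $t\ge\Gamma/2-1/4$. Thus $B_0(G)\ge\sinh t-\frac12\cosh t\ge(e^t-3)/4$. ∎

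### 6.2 Loss of Convergence

Consider training with one local step and fixed staleness values $\tau_1,\dots,\tau_n$. In round $t$, update $u_i$ is $-\eta$ times an independent stochastic gradient at $x_{t-\tau_i}$, and $x_{t+1}=x_t+G(u)$. We set $x_t=x_0$ for $t<0$. Call a rule *deviation-based* if its weights are unchanged when all updates are translated together or scaled by the same positive factor. Rule (2) is deviation-based.

**Theorem 4.** *Let $G$ be either a deviation-based rule with gain greater than one for some $\lambda$, or rule (2) with $\beta>0$, at least one fresh update and at least two stale updates. Then there are a smooth convex $f$ shared by all learners and attaining its minimum, bounded mean-zero gradient noise, a point $x_0$, and constants $c_1,p>0$ with the following property. For every $\eta>0$, with probability at least $p$,*
$$\|\nabla f(x_t)\|=c_1\ \text{ for all }t,\qquad f(x_t)\to\infty .$$

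*Proof.* We first find a two-point law on a line on which $\bar G$ differs from the mean. If the gain exceeds one, $P_{\lambda/2}$ or $P_{-\lambda/2}$ is such a law.

For rule (2), let each update be $e_1$ with probability $\pi$ and $0$ otherwise. Then $\bar G=(\alpha\pi+O(\pi^2))e_1$, where $\alpha$ is the sum over $i$ of the weight that update $i$ receives when it alone equals $e_1$. Let $w_s^0<w_s^1$ be the values of (2) at $r_s=0$ and $r_s=1$. A lone fresh $e_1$ makes every $r_s$ equal to one. A lone stale $e_1$ has $r_s=1$ and makes the other ratios zero. Since there are at least two stale updates,
$$\alpha=\frac{n_F}{n_F+\sum_sw_s^1}+\sum_s\frac{w_s^1}{n_F+w_s^1+\sum_{s'\ne s}w_{s'}^0}>1 .$$
A small $\pi$ gives the required law.

In either case, center the law using translation invariance. After reversing $e_1$ if necessary, we obtain a bounded mean-zero scalar $\xi$ with $\bar G(\operatorname{law}(\xi e_1))=\nu e_1$ and $\nu>0$.

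Let $\chi(y)=y^2/2$ for $|y|\le1$ and $\chi(y)=|y|-1/2$ otherwise. Take
$$f(x)=\tfrac\nu2\,\chi(\langle x,e_1\rangle),\qquad x_0=e_1,$$
with stochastic gradient $\nabla f(x)-\xi e_1$. While all iterates satisfy $\langle x,e_1\rangle\ge1$, each update equals $\eta(\xi_i-\nu/2)e_1$, whatever its staleness. During this time, $\langle x_t-x_0,e_1\rangle/\eta$ is a random walk with IID increments of mean $\nu/2$, and its law does not depend on $\eta$. Such a walk tends to infinity and, with positive probability, never becomes negative. On that event the conclusion holds with $c_1=\nu/2$. ∎

This instance meets the smoothness, minimum and noise assumptions of Theorem 1 in [1]. That theorem therefore cannot be extended from equal weights to the weights REFL uses.

## 7 Discussion

**Side information:** The lower bound assumes that participation rates are hidden. A server that knows them can weight updates by their inverses. REFL's availability forecasts are information of this kind, and Theorem 1 shows that inspecting the updates cannot replace such information in the worst case. Likewise, skew introduced by the server's own staleness damping is visible and falls outside Assumption 2.

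**Population size:** The hard laws model a large population in which learners do not return. In a small population with persistent identities, the server can estimate participation rates from history.

**Practical use:** HSA shows that the lower bound is tight. It targets a center other than the population mean and pays the noise cost of §6. We have not evaluated it experimentally. The constant in Lemma 4 is not optimized, so the bound of §3.2 is the more informative one for small cohorts.

## 8 Related Work

**Content-dependent weights:** FLeet [2] and REFL [1] boost dissimilar updates. Recent systems weight updates by behavioral staleness [3] or by local loss [4]. We know of no earlier bound on the participation sensitivity attainable by all such rules. Karimireddy, He and Jaggi [15] showed that median-like aggregators can fail under skewed noise without any attacker. Theorem 4 uses the same mechanism for rules that favor outliers.

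**Unequal participation:** Methods that correct for intermittent availability use learners' participation histories [13, 14]. Bounded unknown selection probabilities are a standard model in statistics [12], and the observation in §3.1 belongs to that line. Agnostic FL [10] and distributionally robust training [11] protect rare groups through worst-case losses. Our center $x(A)$ is the agnostic model of a subset. Clone-robust weighting [16] studies invariance to duplicates axiomatically.

**Proof techniques:** The Steiner point is an optimal Lipschitz selection from convex bodies, with constant of order $\sqrt d$ [7]. Its behavior on nested sets underlies work on convex body chasing [8]. Logarithmically distributed sample sizes appear in private selection [9]. Averaging a nonlinear map to obtain a linear one goes back to Lindenstrauss [17], and differentiating an estimator's mean along a family of laws is central to fingerprinting bounds [18]. Lemma 4 combines these last two ideas with Kashin's representation to handle finite, bounded changes in participation.

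## 9 Conclusion

We determined, up to absolute constants, how insensitive a weighted aggregate of independent bounded updates can be to unknown participation rates. For fixed skew and models with at least $\log n$ parameters, the best improvement over averaging is of order $\sqrt{\log n}$, and HSA attains it. Any deviation-based rule that improves on averaging at all gives up guaranteed convergence with IID data.

## References

[1] A. M. Abdelmoniem, A. N. Sahu, M. Canini, S. A. Fahmy. REFL: Resource-efficient federated learning. EuroSys, 2023. arXiv:2111.01108.

[2] G. Damaskinos et al. FLeet: Online federated learning via staleness awareness and performance prediction. Middleware, 2020.

[3] C. Lu et al. FedPSA: Modeling behavioral staleness in asynchronous federated learning. arXiv:2602.15337, 2026.

[4] D. Garg et al. Robust federated learning under real-world client churn. arXiv:2607.06979, 2026.

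[5] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 1977.

[6] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory 56, 2010.

[7] K. Przesławski, D. Yost. Continuity properties of selectors and Michael's theorem. Michigan Math. J. 36, 1989.

[8] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

[9] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

[10] M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. ICML, 2019.

[11] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.

[12] P. M. Aronow, D. K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. Biometrika 100, 2013.

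[13] M. Ribero, H. Vikalo, G. de Veciana. Federated learning under intermittent client availability and time-varying communication constraints. arXiv:2205.06730, 2022.

[14] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. arXiv:2409.17446, 2024.

[15] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[16] D. Berriaud, R. Wattenhofer. Clone-robust weights in metric spaces. Preprint, 2025.

[17] J. Lindenstrauss. On nonlinear projections in Banach spaces. Michigan Math. J. 11, 1964.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
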